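\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}

\title{An Elementary Convergence Proof for the\\ FBstab Quadratic Programming Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem for FBstab, the convex quadratic programming method of Liao-McPherson and Kolmanovsky. If a primal-dual solution exists, the iterates converge to one at a linear rate, and the rate is superlinear when the regularization tends to zero. The usual argument combines the theory of the inexact proximal point algorithm with the polyhedral error bounds of Hoffman and Robinson. We use neither. A single inequality, derived from the stopping test, shows that the iterates converge and that they cannot approach their limit along the solution set. Compactness of the unit sphere then gives the rate. The resulting contraction factor does not depend on the initial guess, the linear cost or the right-hand sides of the constraints.
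\end{abstract}

\section{Introduction}

A linear model predictive controller solves a convex quadratic program (QP) at every sampling instant. These QPs can be degenerate: neither the minimizer nor the multipliers need be unique. The FBstab algorithm of Liao-McPherson and Kolmanovsky \cite{fbstab} deals with this by running the proximal method of multipliers \cite{rock76b} and solving each subproblem approximately with a semismooth Newton method. QPALM \cite{qpalm} and QPDO \cite{qpdo} have a similar two-level design. The main guarantee for FBstab is \cite[Theorem 3]{fbstab}. It gives convergence from any initial guess, at a linear or superlinear rate, for every convex QP that has a solution.

The established route to such a result has three parts. First, the optimality conditions are written using a maximal monotone operator, so that exact proximal points exist \cite{minty}, and an error bound for the subproblems \cite{pang,cck} shows that the computed points are close to them. Second, the theorems of Rockafellar \cite{rock76a} and Luque \cite{luque} give convergence, together with a rate if the inverse operator satisfies a growth condition. Third, that condition is supplied by Robinson's theorem on polyhedral multifunctions \cite{robinson}, which is usually derived from Hoffman's bound \cite{hoffman}; see \cite[Sections 3C--3D]{dr}. The proof in \cite{fbstab} cites each of these parts. Later analyses \cite{leventhal,luqu,rock21,lrs} weaken the growth condition to metric subregularity, and \cite{rock21} obtains Q-linear convergence of the iterates themselves when the solution is not unique. For a QP, however, subregularity still has to be verified by a polyhedral error bound. The treatment of piecewise linear averaged operators in \cite{treek} also proceeds through an error bound.

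Two other lines of work are closer to ours. Lins \cite[Section 4]{lins} uses the homogeneity of a piecewise affine map near a fixed point to show that convergent orbits of a nonexpansive piecewise affine map converge R-linearly. That result concerns exact iteration of a single map, so it does not cover inexact steps, varying regularization or superlinear convergence. Rockafellar \cite{rock21} observed that proximal iterates approach their limit along directions normal to the solution set, and Bauschke, Krishan Lal and Wang \cite{bkw} studied this behaviour for general Fej\'er monotone sequences.

In this paper we combine local homogeneity with a crude form of this directional property, and find that together they replace the polyhedral error bound. There are three contributions.
(i) We prove \cite[Theorem 3]{fbstab} using only the Cauchy--Schwarz inequality, compactness and elementary algebra. The whole proof consists of Propositions~\ref{prp:res} and~\ref{prp:step} and the three steps of Theorem~\ref{thm:main}, and it invokes no outside result.
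(ii) We work directly with the residual that FBstab tests, so exact proximal points and subproblem error bounds never appear.
(iii) We obtain the same Q-linear estimate for the distance to the limit and for the distance to the solution set. Its constant depends only on the matrices of the QP, which in linear time-invariant predictive control do not change between sampling instants.

Several devices below are standard. The comparison of the Fischer--Burmeister and minimum functions goes back to Tseng \cite{tseng}, and to \cite{cck} in the penalized case. Shifting a pair of vectors by its natural residual is common in the error bound literature \cite{pang}. Step~1 of the main proof is a quasi-Fej\'er argument \cite{combettes}, and Step~3 is the computation of \cite{rock76a,luque}. The main simplification is Step~2, which to our knowledge is new. We do not revisit the inner quadratic rate or the infeasibility results of \cite{fbstab}.

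\section{Problem Setting and Mathematical Preliminaries}

The problem of interest is
\begin{equation}\label{eq:qp}
\min_{z\in\reals^n}\ \tfrac12 z^THz+f^Tz\quad\text{subject to}\quad Gz=h,\quad Az\le b,
\end{equation}
with $H=H^T\succeq0$, $G\in\reals^{m\times n}$ and $A\in\reals^{q\times n}$. Collect $z$ and the multipliers in $x=(z,\lambda,v)\in\reals^l$, $l=n+m+q$, and let $\I=\{n+m+1,\dots,l\}$ index the entries of $v$. Norms are Euclidean. The subscript $i$ always denotes a component, while $j$ and $k$ count iterations. Define
\[
F(x)=Kx+w,\qquad
K=\begin{bmatrix}H&G^T&A^T\\-G&0&0\\-A&0&0\end{bmatrix},\qquad
w=\begin{bmatrix}f\\h\\b\end{bmatrix}.
\]
The only property of $K$ that we need is
\begin{equation}\label{eq:psd}
\langle x,Kx\rangle=z^THz\ge0\qquad\text{for all }x\in\reals^l.
\end{equation}
The Karush--Kuhn--Tucker conditions of \eqref{eq:qp} say that $F_i(x)=0$ for $i\notin\I$ and $\min(x_i,F_i(x))=0$ for $i\in\I$. Let $S$ be the closed set of their solutions. In \cite{fbstab} this set is written $T^{-1}(0)$, where $T=F+N$ and $N$ is the normal cone mapping of $\reals^{n+m}\times\reals^q_{\ge0}$.

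\subsection{Complementarity Residuals}

Fix $\alpha\in(0,1)$ and write $a_+=\max(a,0)$. The penalized Fischer--Burmeister function \cite{cck} of two scalars is
\[
\phi(a,b)=\alpha\bigl(a+b-\sqrt{a^2+b^2}\bigr)+(1-\alpha)a_+b_+ .
\]
It is symmetric and vanishes when $\min(a,b)=0$. For $x,y\in\reals^l$ define $M(x,y)$ and $\Phi(x,y)$ in $\reals^l$ by
\[
M_i(x,y)=\begin{cases}y_i,&i\notin\I,\\ \min(x_i,y_i),&i\in\I,\end{cases}
\qquad
\Phi_i(x,y)=\begin{cases}y_i,&i\notin\I,\\ \phi(x_i,y_i),&i\in\I.\end{cases}
\]
The natural residual $\pi(x)=M(x,F(x))$ is continuous and its zero set is $S$.

\begin{prp}\label{prp:res}
Let $x,y,x',y'\in\reals^l$ and $r=M(x,y)$. Then:
\begin{enumerate}[1)]
\item $\|r\|\le(2/\alpha)\|\Phi(x,y)\|$.
\item $\|M(x,y')-r\|\le\|y'-y\|$.
\item If $M(x',y')=0$, then $\langle x-r-x',\,y-r-y'\rangle\le0$.
\end{enumerate}
\end{prp}

\begin{proof}
Each claim holds component by component. The components $i\notin\I$ are immediate, so let $i\in\I$.

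1) Let $a\le b$ be scalars. If $a\le0$, then $\phi(a,b)\le\alpha a\le0$. If $a>0$, then $a^2\le ab$ gives $\sqrt{a^2+b^2}\le b+a/2$, so $\phi(a,b)\ge\alpha a/2$. In both cases $|a|\le(2/\alpha)|\phi(a,b)|$.

2) The function $\min(x_i,\cdot)$ is $1$-Lipschitz.

3) Each of the pairs $(x_i-r_i,y_i-r_i)$ and $(x'_i,y'_i)$ is nonnegative and has product zero. The $i$th term of the inner product therefore equals $-(x_i-r_i)y'_i-x'_i(y_i-r_i)\le0$.
\end{proof}

\section{The Stabilized Semismooth Algorithm}

This section recalls the two loops of FBstab from \cite[Section 3]{fbstab}.

\subsection{Outer Proximal Point Iterations}

Given $x_k$ and a regularization parameter $\sigma_k>0$, FBstab forms the residual
\[
R_k(x)=\Phi\bigl(x,\,F(x)+\sigma_k(x-x_k)\bigr).
\]
It runs an inner solver until\footnote{The pseudocode in \cite{fbstab} prints $F$ for $R$ in this test and omits the norm on the right. We read it as in the proof of \cite[Theorem 3]{fbstab}.}
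\begin{equation}\label{eq:test}
\|R_k(x)\|\le\delta_k\sigma_k\min\{1,\|x-x_k\|\},
\end{equation}
and then sets $x_{k+1}=x$. The tolerances obey $0<\delta_k\le\kappa^k$ for some $\kappa\in(0,1)$. The parameter $\sigma_k$ is constant in \cite[Algorithm 1]{fbstab}, and \cite[Theorem 3]{fbstab} also considers $\sigma_k\to0$. As usual in an asymptotic analysis, the outer termination tests are switched off. If $x_k\in S$ we put $x_{k+1}=x_k$, which satisfies \eqref{eq:test}.

Write $\Delta_k=x_{k+1}-x_k$. All that we use about the algorithm is that, for some $\bar\sigma<\infty$ and some $\delta_k\ge0$,
\begin{equation}\label{eq:alg}
\|R_k(x_{k+1})\|\le\delta_k\sigma_k\|\Delta_k\|,\qquad 0<\sigma_k\le\bar\sigma,\qquad \sum_{k=0}^\infty\delta_k<\infty.
\end{equation}

\subsection{Inner Semismooth Newton Solver}\label{ss:inner}

The details of the inner loop matter only in Section~\ref{ss:term}. Let $\theta=\frac12\|R_k\|^2$. Starting from $\xi_0=x_k$, the solver computes
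\[
V_jd_j=-R_k(\xi_j),\qquad \xi_{j+1}=\xi_j+t_jd_j .
\]
At a point $x$, with $y=F(x)+\sigma_k(x-x_k)$, the Newton matrix is
\begin{equation}\label{eq:V}
V=D+D'(K+\sigma_kI).
\end{equation}
Here $D$ and $D'$ are diagonal. The pair $(D_{ii},D'_{ii})$ equals $(0,1)$ for $i\notin\I$, and is any element of Clarke's generalized gradient $\partial\phi(x_i,y_i)$ for $i\in\I$. For fixed $\beta\in(0,1)$ and $\eta\in(0,\frac12)$, the step $t_j$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
\begin{equation}\label{eq:armijo}
\theta(\xi_j+td_j)<\theta(\xi_j)+\eta t\,\nabla\theta(\xi_j)^Td_j .
\end{equation}

\section{Convergence Analysis}

We first extract two estimates from a single outer iteration, and then prove the theorem.

\begin{prp}[One outer iteration]\label{prp:step}
Assume \eqref{eq:alg} and put $\eps_k=(2/\alpha)(1+\bar\sigma+\|K\|)\delta_k$. For every $k$ and every $s\in S$,
\begin{gather}
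\|\pi(x_{k+1})\|\le(1+\eps_k)\sigma_k\|\Delta_k\|,\label{eq:resid}\\
(1-5\eps_k)\bigl(\|x_{k+1}-s\|^2+\|\Delta_k\|^2\bigr)\le\|x_k-s\|^2.\label{eq:fejer}
\end{gather}
\end{prp}

\begin{proof}
Drop the index from $\sigma_k,\delta_k,\eps_k,\Delta_k$ and set
\[
x=x_{k+1},\qquad y=F(x)+\sigma\Delta,\qquad r=M(x,y),\qquad p=(K-I)r/\sigma .
\]
By \eqref{eq:alg} and part 1) of Proposition~\ref{prp:res}, $\|r\|\le(2/\alpha)\delta\sigma\|\Delta\|$. Hence each of $\|r\|/\sigma$, $\|r\|$ and $\|p\|$ is at most $\eps\|\Delta\|$. Part 2) gives $\|\pi(x)\|\le\|r\|+\sigma\|\Delta\|$, which proves \eqref{eq:resid}.

Inequality \eqref{eq:fejer} is trivial if $\eps>1$, so let $\eps\le1$. With $u=x-s$ we have
\[
y-r-F(s)=K(u-r)+\sigma(\Delta+p).
\]
Part 3) with $(x',y')=(s,F(s))$, together with \eqref{eq:psd}, now gives $\langle u-r,\Delta+p\rangle\le0$. Expanding this and using the Cauchy--Schwarz inequality,
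\[
2\langle u,\Delta\rangle\le2\eps\|u\|\|\Delta\|+2(\eps+\eps^2)\|\Delta\|^2\le5\eps\bigl(\|u\|^2+\|\Delta\|^2\bigr).
\]
Since $\|x_k-s\|^2=\|u\|^2+\|\Delta\|^2-2\langle u,\Delta\rangle$, this proves \eqref{eq:fejer}.
\end{proof}

\begin{thm}[Convergence of FBstab]\label{thm:main}
There is a constant $\nu>0$, depending only on $H$, $G$ and $A$, with the following property. Suppose $S\ne\emptyset$ and $\{x_k\}$ satisfies \eqref{eq:alg}, as the FBstab iterates do for every $x_0\in\reals^l$. Then $x_k$ converges to a point $x^*\in S$, and for all sufficiently large $k$
\begin{equation}\label{eq:rate}
e_{k+1}\le\frac{\sigma_k}{\sqrt{\sigma_k^2+\nu^2}}\;e_k ,
\end{equation}
both for $e_k=\|x_k-x^*\|$ and for $e_k=\dist(x_k,S)$. In particular, the convergence is Q-linear with factor $\rho=\bar\sigma/\sqrt{\bar\sigma^2+\nu^2}<1$, and it is Q-superlinear if $\sigma_k\to0$.
\end{thm}

\begin{proof}
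\emph{Step 1: Convergence.} Choose $k_0$ with $5\sum_{k\ge k_0}\eps_k\le3/4$. Then the factors $1-5\eps_k$, $k\ge k_0$, lie in $(0,1]$ and their product is at least $1/4$. Iterating \eqref{eq:fejer} gives
\begin{equation}\label{eq:two}
\|x_j-s\|\le2\|x_k-s\|\qquad(j\ge k\ge k_0,\ s\in S).
\end{equation}
So the sequence is bounded, and for a fixed $s\in S$ inequality \eqref{eq:fejer} yields
\[
\|\Delta_k\|^2\le\|x_k-s\|^2-\|x_{k+1}-s\|^2+O(\eps_k).
\]
Summing over $k$ shows that $\Delta_k\to0$, and then $\pi(x_k)\to0$ by \eqref{eq:resid}. Thus $\{x_k\}$ has a cluster point $x^*$, and $x^*\in S$. Taking $s=x^*$ in \eqref{eq:two} shows that the whole sequence converges to $x^*$. Letting $j\to\infty$ in \eqref{eq:two}, we also obtain
\begin{equation}\label{eq:key}
\|x^*-s\|\le2\|x_k-s\|\qquad(k\ge k_0,\ s\in S).
\end{equation}

\emph{Step 2: The residual controls the error along the iterates.} Define $\psi:\reals^l\to\reals^l$ by
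\[
\psi_i(d)=\begin{cases}
d_i,&i\in\I\text{ and }x^*_i=0<F_i(x^*),\\
\min(d_i,(Kd)_i),&i\in\I\text{ and }x^*_i=0=F_i(x^*),\\
(Kd)_i,&\text{otherwise.}
\end{cases}
\]
This map is continuous, and $\psi(td)=t\psi(d)$ for $t\ge0$. A strict inequality between $x^*_i$ and $F_i(x^*)$ persists near $x^*$, so there is a $\tau>0$ with
\begin{equation}\label{eq:local}
\pi(x^*+d)=\psi(d)\qquad(\|d\|\le\tau).
\end{equation}
Let $Z$ be the set of unit vectors at which $\psi$ vanishes, and let
\[
U=\{d:\ \|d\|=1\text{ and }\|d-d'\|\ge\tfrac12\text{ for all }d'\in Z\}.
\]
Either set may be empty. Since $U$ is compact and contains no zero of $\psi$, there is a $\mu>0$ such that $\|\psi\|\ge\mu$ on $U$. For given $H,G,A$ there are at most $3^q$ possible maps $\psi$, so we may choose $\mu$ to depend on these matrices alone.

Take any $k\ge k_0$ with $x_k=x^*+td$, where $\|d\|=1$ and $0<t\le\tau$. For each $d'\in Z$, the point $s=x^*+td'$ lies in $S$ by \eqref{eq:local}. For this $s$, inequality \eqref{eq:key} reads $t\le2t\|d-d'\|$. Therefore $d\in U$, and $\|\pi(x_k)\|=t\|\psi(d)\|\ge\mu t$. The case $x_k=x^*$ being trivial, we have shown that
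\begin{equation}\label{eq:eb}
\mu\|x_k-x^*\|\le\|\pi(x_k)\|\qquad\text{for all large }k.
\end{equation}

\emph{Step 3: The rate.} Let $X$ be $\{x^*\}$ or $S$, and let $e_k=\dist(x_k,X)$. For large $k$, \eqref{eq:eb} and \eqref{eq:resid} give $\mu e_{k+1}\le(1+\eps_k)\sigma_k\|\Delta_k\|$. Multiply \eqref{eq:fejer} by $\sigma_k^2$ and take for $s$ a point of $X$ nearest to $x_k$. Since $\|x_{k+1}-s\|\ge e_{k+1}$, we get
\[
(1-5\eps_k)\Bigl(\sigma_k^2+\frac{\mu^2}{(1+\eps_k)^2}\Bigr)e_{k+1}^2\le\sigma_k^2e_k^2 .
\]
Because $\eps_k\to0$ and $\sigma_k\le\bar\sigma$, the coefficient on the left is $\sigma_k^2+\mu^2-o(1)$. So \eqref{eq:rate} holds with $\nu=\mu/2$.
\end{proof}

\begin{rmk}
Step~2 is short because it proves less than Robinson's theorem. It says nothing about points other than the iterates, and it never has to construct a solution near a given approximate solution. The inequality in \eqref{eq:eb} fails at every other point of $S$; by \eqref{eq:key}, the iterates stay away from those directions.
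\end{rmk}

\begin{rmk}
Theorem~\ref{thm:main} gives the global bound $\|x_k-x^*\|\le C\rho^k$ for all $k\ge0$, with $C$ depending on the run. Neither the restriction to large $k$ in \eqref{eq:rate} nor the bound on $\sigma_k$ can be dropped. To see this, take $n=q=1$, $m=0$, $H=b=1$ and $f=A=0$, so that $S=\{0\}$. Exact steps give
\[
z_{k+1}=\frac{\sigma_k}{1+\sigma_k}z_k,\qquad v_{k+1}=(v_k-1/\sigma_k)_+ .
\]
The ratio $e_1/e_0$ tends to $1$ as $v_0\to\infty$. If instead $v_0=0\ne z_0$, the convergence is Q-linear only when $\sigma_k$ is bounded.
\end{rmk}

\begin{rmk}
The proof in \cite{fbstab} is phrased with $\dist(0,y+N(x))$ in place of $\|R_k(x)\|$ in \eqref{eq:test}, where $y=F(x)+\sigma_k(x-x_k)$. Theorem~\ref{thm:main} holds under that criterion too. Indeed, $M(x,-g)=0$ for $g\in N(x)$, so $\|M(x,y)\|\le\dist(0,y+N(x))$ by part 2) of Proposition~\ref{prp:res}, and we used $R_k$ only to bound $\|M(x,y)\|$.
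\end{rmk}

\subsection{Termination of the Inner Solver}\label{ss:term}

The proof of Theorem~\ref{thm:main} is complete, and it applies whichever solver is used to reach \eqref{eq:test}. So that the existence of the FBstab sequence does not rest on \cite{fbstab} either, we check that the Newton solver does reach it. The argument is the standard one for damped semismooth Newton methods; compare \cite{dfk} and \cite[Theorems 1 and 2]{fbstab}.

\begin{prp}
If $x_k\notin S$ and $\delta_k>0$, the iteration of Section~\ref{ss:inner} is well defined and satisfies \eqref{eq:test} after finitely many steps.
\end{prp}

\begin{proof}
The function $\phi$ is locally Lipschitz. It is smooth off its zero set, which consists of the two nonnegative half-axes. Off that set, its partial derivatives are nonnegative and sum to at least $\alpha(2-\sqrt2)$. The generalized gradient of a locally Lipschitz function is the convex hull of the limits of its gradients, taken outside any given null set \cite[Theorem 2.5.1]{clarke}. Hence
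\begin{equation}\label{eq:D}
D_{ii}\ge0,\qquad D'_{ii}\ge0,\qquad D_{ii}+D'_{ii}\ge\alpha(2-\sqrt2)\qquad\text{for all }i.
\end{equation}
Every matrix \eqref{eq:V} satisfying \eqref{eq:D} is invertible. Indeed, $Vd=0$ forces $d_i\,((K+\sigma_kI)d)_i\le0$ for each $i$, and summing over $i$ gives $d=0$ by \eqref{eq:psd}.

At a zero of $\phi$, the Lipschitz bound shows that $\phi^2$ has gradient zero and that this gradient is continuous. So $\theta$ is continuously differentiable, with $\nabla\theta=V^TR_k$, and $\nabla\theta(\xi_j)^Td_j=-2\theta(\xi_j)$. This is negative as long as the solver runs, because $R_k(x_k)\ne0$ by part 1) of Proposition~\ref{prp:res} and any later zero of $R_k$ passes \eqref{eq:test}. Thus each linesearch ends.

Suppose that \eqref{eq:test} is never met. Put $y_j=F(\xi_j)+\sigma_k(\xi_j-x_k)$ and $r_j=M(\xi_j,y_j)$. Since $\theta(\xi_j)$ decreases, the $r_j$ are bounded. Part 3) of Proposition~\ref{prp:res} with $x'=y'=0$ gives $\langle\xi_j-r_j,y_j-r_j\rangle\le0$, so $\sigma_k\|\xi_j\|^2=O(1+\|\xi_j\|)$ by \eqref{eq:psd}. The $\xi_j$ are therefore bounded. By \eqref{eq:D} and the local boundedness of $\partial\phi$, the $V_j$ then lie in a compact set of invertible matrices, so the $d_j$ are bounded too. Uniform continuity of $\nabla\theta$ on bounded sets gives
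\[
\theta(\xi_j+td_j)=(1-2t)\theta(\xi_j)+o(t)\qquad\text{as }t\downarrow0,\text{ uniformly in }j.
\]
If $\inf_j\theta(\xi_j)$ were positive, \eqref{eq:armijo} would hold for all $t>0$ below a threshold independent of $j$. Then $\inf_jt_j>0$, and $\theta(\xi_{j+1})\le(1-2\eta t_j)\theta(\xi_j)$ would force $\theta(\xi_j)\to0$, which is absurd. Hence $R_k(\xi_j)\to0$. Since \eqref{eq:test} fails at every step, it follows that $\xi_j\to x_k$. This gives $R_k(x_k)=0$, a contradiction.
\end{proof}

\section{Conclusions}

The convergence theorem for FBstab follows from one perturbed Fej\'er inequality and from the positive homogeneity of the natural residual around a solution. The theory of maximal monotone operators and polyhedral error bounds are not needed. Since only \eqref{eq:psd} was used about $K$, the same proof applies to every monotone mixed linear complementarity problem. The constant $\nu$ comes from compactness, and we have not estimated it in terms of the problem data.

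\begin{thebibliography}{99}

\bibitem{fbstab} D. Liao-McPherson and I. Kolmanovsky. FBstab: A stabilized semismooth quadratic programming algorithm with applications in model predictive control. arXiv:1901.04046, 2019.

\bibitem{bkw} H. H. Bauschke, M. Krishan Lal and X. Wang. Directional asymptotics of Fej\'er monotone sequences. \emph{Optim. Lett.}, 17, 2023.

\bibitem{cck} B. Chen, X. Chen and C. Kanzow. A penalized Fischer--Burmeister NCP-function. \emph{Math. Program.}, 88:211--216, 2000.

\bibitem{clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.

\bibitem{combettes} P. L. Combettes. Quasi-Fej\'erian analysis of some optimization algorithms. In \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, pages 115--152. Elsevier, 2001.

\bibitem{dfk} T. De Luca, F. Facchinei and C. Kanzow. A semismooth equation approach to the solution of nonlinear complementarity problems. \emph{Math. Program.}, 75:407--439, 1996.

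\bibitem{qpdo} A. De Marchi. On a primal-dual Newton proximal method for convex quadratic programs. \emph{Comput. Optim. Appl.}, 81:369--395, 2022.

\bibitem{dr} A. L. Dontchev and R. T. Rockafellar. \emph{Implicit Functions and Solution Mappings}. Springer, 2009.

\bibitem{qpalm} B. Hermans, A. Themelis and P. Patrinos. QPALM: A Newton-type proximal augmented Lagrangian method for quadratic programs. arXiv:1911.02934, 2019.

\bibitem{hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{leventhal} D. Leventhal. Metric subregularity and the proximal point method. arXiv:0902.4200, 2009.

\bibitem{lrs} X. Li, R. T. Rockafellar and D. Sun. Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519, 2026.

\bibitem{lins} B. Lins. Convergence of iterates in nonlinear Perron--Frobenius theory. arXiv:2207.14098, 2022.

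\bibitem{luqu} M. Lu and Z. Qu. An adaptive proximal point algorithm framework and application to large-scale optimization. arXiv:2008.08784, 2020.

\bibitem{luque} F. J. Luque. Asymptotic convergence analysis of the proximal point algorithm. \emph{SIAM J. Control Optim.}, 22:277--293, 1984.

\bibitem{minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem{pang} J.-S. Pang. Error bounds in mathematical programming. \emph{Math. Program.}, 79:299--332, 1997.

\bibitem{robinson} S. M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Program. Study}, 14:206--214, 1981.

\bibitem{rock76a} R. T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14:877--898, 1976.

\bibitem{rock76b} R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.}, 1:97--116, 1976.

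\bibitem{rock21} R. T. Rockafellar. Advances in convergence and scope of the proximal point algorithm. \emph{J. Nonlinear Convex Anal.}, 22:2347--2374, 2021.

\bibitem{tseng} P. Tseng. Growth behavior of a class of merit functions for the nonlinear complementarity problem. \emph{J. Optim. Theory Appl.}, 89:17--37, 1996.

\bibitem{treek} K. van Treek, J. F. Pe\~na, J. C. Vera and L. F. Zuluaga. Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540, 2025.

\end{thebibliography}

\end{document}
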